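# The Sample Complexity of Learning Stackelberg Equilibria in Polynomial Time

Claude

*Autonomous unpublished manuscript*

## Abstract

A leader who commits to a mixed strategy in a general-sum game often knows the rewards only through noisy samples. Bai, Jin, Wang and Xiong showed that, with $A$ and $B$ actions for the two players, $\tilde O(AB/\varepsilon^2)$ samples determine a commitment that is $\varepsilon$-optimal up to an unavoidable gap. Their algorithm takes exponential time, and optimizing against approximate best responses was later shown to be NP-hard.

We ask whether extra samples can replace this computation, and how many are needed. For rewards that are linear in $d$ features, $\tilde O(d/\varepsilon^2)$ samples suffice when time is unrestricted, and we give a polynomial-time learner that uses $\tilde O(d/\varepsilon^4)$. Our main result is that the larger rate is necessary for polynomial-time learners, under the randomized form of $\mathsf{FPT}\ne\mathsf{W[1]}$. This holds even when the gap is zero and the leader knows her own rewards. For tabular games, it rules out polynomial-time learning with $\tilde O(AB/\varepsilon^{3-\gamma})$ samples, for every $\gamma>0$.

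## 1 Introduction

An inspector who publishes inspection frequencies, but not the day's schedule, is committing to a mixed strategy. The inspected party responds to the frequencies according to its own interests. The best such commitment is the *Stackelberg equilibrium*, and it can be computed by linear programming when the rewards are known exactly [7, 18].

Noise makes the problem harder, because a tiny error in the follower's rewards can change his response and ruin the leader's payoff. Bai, Jin, Wang and Xiong [2] measured this effect by a quantity $\mathsf{gap}_\varepsilon$, and showed how to come within $\mathsf{gap}_\varepsilon+\varepsilon$ of the Stackelberg value from bandit feedback. For mixed commitments, their learner optimizes against all approximate best responses. They asked whether this step can be done in polynomial time, and Gan, Han, Wu and Xu [10] proved that optimization of this kind is NP-hard.

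That hardness result does not settle the learning problem, since a learner can avoid the hard optimization by collecting more data. We therefore ask: *how many samples does a polynomial-time learner need to come within $\mathsf{gap}_\varepsilon+\varepsilon$ of the Stackelberg value?* We study rewards that are linear in $d$ known features, which includes tabular games as the case $d=AB$. Our results are as follows.

- **More samples make the problem tractable** (Section 3). Polynomial time is achievable with $\tilde O\big(\frac{d}{\varepsilon^2}\min\{A,B,1/\varepsilon\}^2\big)$ samples in every game, with no non-degeneracy assumption. We also interpolate between $\tilde O(d/\varepsilon^4)$ samples in polynomial time and $\tilde O(d/\varepsilon^2)$ samples in time $A^{O(\log B/\varepsilon^2)}$.

- **The extra samples are necessary** (Section 4). Under a standard worst-case assumption about $k$-Clique, the exponent in the overhead $\min\{A,B,1/\varepsilon\}^2$ cannot be lowered. For large action spaces, the rate $d/\varepsilon^4$ is optimal up to one logarithmic factor.

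- **The tabular rate of [2] cannot be attained efficiently** (Section 4). Under the same assumption, no polynomial-time learner uses $\tilde O(AB/\varepsilon^2)$ samples, or even $\tilde O(AB/\varepsilon^{3-\gamma})$. In the tabular case our upper and lower bounds still differ by a factor of about $A$.

### 1.1 Related work

**Learning and computing robust commitments.** The feedback model, the gap and the learning goal are from [2]. That paper treats linear rewards with pure commitments in Section 5, and tabular rewards with mixed commitments in Appendix B. Its efficient algorithm for optimistic tie-breaking is measured against a different gap.

The closest later work is [10]. Besides NP-hardness, it gives a quasi-polynomial approximation scheme. It also gives an efficient learner for games in which every follower action can be made a best response by a margin $\Delta>0$, with a loss that grows as $1/\Delta$. Its hardness result requires the output to be as robust as the benchmark, so it gives no sample lower bound for our problem.

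Our first algorithm combines familiar ingredients. It solves one linear program per follower action [7]. It penalizes the follower's regret, as in bilevel optimization [19] and the MATCH algorithm for security games [15]. Its interpolation uses sparse strategies [1], as does the scheme of [10].

**Computational sample complexity.** Separations between efficient and unrestricted learners go back to [9], and usually rest on cryptographic or average-case assumptions, as in [3]. Blanc, Koch, Strassle and Tan [4] obtain separations from NP-hardness for concept classes built for that purpose. Our separation also rests on a worst-case assumption, and concerns an existing learning problem.

**Hardness of finding sparse solutions.** Marx [14] used hashing to show that small satisfying assignments of monotone circuits are hard to approximate; see [11] for recent developments. We borrow his idea that a hash value identifies an element of a small solution. We combine it with lossless expanders [5] and Merkle–Damgård chaining [8].

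## 2 Preliminaries

**Games with simultaneous play.** The leader and follower have action sets $\mathcal A,\mathcal B$ of sizes $A,B\ge2$, and mean rewards $\mu_1,\mu_2:\mathcal A\times\mathcal B\to[0,1]$. The leader announces a distribution $x\in\Delta_{\mathcal A}$. The follower chooses $b$ knowing $x$ but not the realized action. We extend functions on $\mathcal A$ linearly, so that $\mu_i(x,b)=\sum_a x(a)\mu_i(a,b)$. For $\varepsilon\ge0$, define

$$
\mathsf{BR}_\varepsilon(x)=\Big\{b:\mu_2(x,b)\ge\max_{b'}\mu_2(x,b')-\varepsilon\Big\},\qquad
\phi_\varepsilon(x)=\min_{b\in\mathsf{BR}_\varepsilon(x)}\mu_1(x,b),
$$

and $\mathsf{gap}_\varepsilon=\sup_x\phi_0(x)-\sup_x\phi_\varepsilon(x)$. Given $\varepsilon\in(0,1)$, we call $\hat x$ *successful* if

$$
\phi_0(\hat x)\ \ge\ \sup_x\phi_0(x)-\mathsf{gap}_\varepsilon-\varepsilon\ =\ \sup_x\phi_\varepsilon(x)-\varepsilon. \tag{1}
$$

The learner of [2] satisfies (1) even with $\phi_{\varepsilon/2}(\hat x)$ on the left. Our algorithms guarantee only (1), and our lower bounds apply to both versions.

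**Linear rewards and bandit feedback.** The learner is given features $f:\mathcal A\times\mathcal B\to\mathbb Q^d$ such that $\mu_i(a,b)=f(a,b)^\top\theta_i$ for unknown $\theta_1,\theta_2$. A game is *tabular* if the features are the standard basis of $\mathbb R^{AB}$. A query $(a,b)$ returns fresh random rewards in $[0,1]$ with means $\mu_1(a,b)$ and $\mu_2(a,b)$.

A *learner* makes at most $n=n(A,B,d,\varepsilon)$ adaptive queries and, in every game, outputs a successful $\hat x$ with probability at least $2/3$. It is *efficient* if its running time is polynomial in $A,B,d,1/\varepsilon$ and the bit length of $f$. Logarithms are natural, and $\tilde O$ hides factors polylogarithmic in $AB/\varepsilon$.

**Complexity assumption.** Our lower bounds use the following randomized form of $\mathsf{FPT}\neq\mathsf{W[1]}$. It follows from the randomized Exponential Time Hypothesis by the reduction in [6].

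**Assumption A.** *There is no constant $C$ such that, for every fixed $k$, some bounded-error randomized algorithm decides in time $O(q^C)$ whether a $q$-vertex graph has a $k$-clique. The hidden constant may depend on $k$.*

## 3 Warm-up: efficient learning with more samples

Both algorithms start from estimates $\hat\mu_1,\hat\mu_2$ with values in $[0,1]$ and

$$
\max_{i,a,b}|\hat\mu_i(a,b)-\mu_i(a,b)|\le\eta. \tag{2}
$$

Standard experimental design achieves (2) with probability $1-\delta$, in polynomial time, using $O(d\log(AB/\delta)/\eta^2)$ queries (Appendix A.1). We write

$$
\hat D_c(x,b)=\hat\mu_2(x,c)-\hat\mu_2(x,b)
$$

for the follower's estimated loss from playing $b$ instead of $c$.

### 3.1 Penalizing the follower's regret

The benchmark $\phi_\varepsilon$ imposes a non-convex condition: each response must be either harmless to the leader or costly to the follower. Algorithm 1 replaces it with a linear condition that bounds the harm by a multiple of the cost.

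> **Algorithm 1** (parameter $\tau\in[1,1/\varepsilon]$)
>
> 1. Estimate the rewards to accuracy $\eta=\tau\varepsilon^2/10$, and set $\lambda=4/(\tau\varepsilon)$.
> 2. If $\tau=1$, let $\mathcal F=\{\emptyset\}$. Otherwise let $\mathcal F$ consist of all sets $\{b:\hat\mu_1(\tilde x,b)<v\}$, where $v\in\mathbb R$ and $\tilde x$ is an average of $\lceil\tau^2\log(2B)\rceil$ pure strategies.
> 3. For each $F\in\mathcal F$ and $c\in\mathcal B\setminus F$, maximize $v$ over $(x,v)\in\Delta_{\mathcal A}\times\mathbb R$ subject to
> $$\hat D_c(x,b)\ge\varepsilon/2\quad(b\in F),\qquad \hat\mu_1(x,b)+\lambda\hat D_c(x,b)\ge v\quad(b\notin F).$$
> 4. Output the strategy from the feasible program with the largest value.

**Theorem 1** (Trading samples for time). *Algorithm 1 outputs a successful strategy with probability at least $1-\delta$, using*

$$
O\!\left(\frac{d\log(AB/\delta)}{\tau^2\varepsilon^4}\right)
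$$

*queries. It runs in polynomial time when $\tau=1$, and in time $A^{O(\tau^2\log B)}$ times a polynomial in general.*

**Implications.** Taking $\tau=1/\varepsilon$ gives the rate $\tilde O(d/\varepsilon^2)$ for unrestricted learners. Taking $\tau=1$ gives a learner that solves only $B$ linear programs. Its penalty multiplies the estimation error by about $1/\varepsilon$, so it needs accuracy $\varepsilon^2$ and hence $\tilde O(d/\varepsilon^4)$ samples. The proof is in Appendix A.2.

### 3.2 Small action spaces

When either player has few actions, averaging gives a better rate.

> **Algorithm 2**
>
> 1. Set $m_0=\min\{A,B\}$ and estimate the rewards to accuracy $\eta=\varepsilon/(8m_0)$.
> 2. For each $c\in\mathcal B$ and each multiple $v\in[0,1]$ of $\varepsilon/2$:
>    - Initialize $F=\mathcal B$ and $P=\{x\in\Delta_{\mathcal A}:\hat D_c(x,b)\ge0\text{ for all }b\}$.
>    - While $P\neq\emptyset$ and some $b\in F$ has $\max_{x\in P}\hat D_c(x,b)<\varepsilon/2$, remove $b$ from $F$ and add the constraint $\hat\mu_1(x,b)\ge v$ to $P$.
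> 3. Among the pairs $(c,v)$ that end with $P\ne\emptyset$, take one with the largest $v$. Output any $x\in P$ with $\hat D_c(x,b)\ge\varepsilon/(2m_0)$ for all $b\in F$.

**Theorem 2** (Small action spaces). *Algorithm 2 is well defined and runs in polynomial time. It outputs a successful strategy with probability at least $1-\delta$, using $O(d\min\{A,B\}^2\log(AB/\delta)/\varepsilon^2)$ queries.*

The proof is in Appendix A.3. Running the cheaper of the two algorithms gives an efficient learner with

$$
n=O\!\left(\frac{d\log(AB)}{\varepsilon^2}\,\min\{A,B,1/\varepsilon\}^2\right). \tag{3}
$$

## 4 Lower bound for efficient learners

### 4.1 Main result

**Theorem 3** (Lower bound for efficient learners). *Suppose Assumption A holds, and fix $\gamma>0$. Let $A,B,d,1/\varepsilon$ be integer-valued functions of an integer $m$ that are polynomially bounded and computable in time $\mathrm{poly}(m)$. Suppose that, for all large $m$,*

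$$
A,B\ge m^{1+\gamma},\qquad 1/\varepsilon\ge m,\qquad 20\log B\le d\le B.
$$

*Then no efficient learner has $n=o(dm^2/\varepsilon^2)$ as $m\to\infty$. This remains true if the learner is given $\mu_1$ and is required to succeed only in games with $\mathsf{gap}_\varepsilon=0$.*

The proof is in Appendix B.2.

**Tightness.** If $A,B\ge\varepsilon^{-1-\gamma}$, we may take $m=1/\varepsilon$. Then $O(d\log(AB)/\varepsilon^4)$ samples suffice for an efficient learner and $o(d/\varepsilon^4)$ do not. For smaller action spaces, $m$ can be as large as $\min\{A,B\}^{1/(1+\gamma)}$, so the exponent of the minimum in (3) is optimal there too.

The dimension may be as small as $O(\log(1/\varepsilon))$. Hence no efficient learner achieves $\tilde O(\mathrm{poly}(d)/\varepsilon^{4-\gamma})$. In contrast, when the follower sees the leader's realized action, $\tilde O(d^2/\varepsilon^2)$ samples suffice in polynomial time [2, Section 5].

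**Corollary 4** (Tabular games). *Suppose Assumption A holds, and let $A,B,\varepsilon$ be as in Theorem 3. No efficient learner for tabular games has $n=o(Bm^2/\varepsilon^2)$. In particular, for every $\gamma>0$, none has $n=\tilde O(AB/\varepsilon^{3-\gamma})$ for all $A,B,\varepsilon$.*

### 4.2 Overview of the reduction

We show that a learner with too few samples must output a nearly sparse strategy, and that good sparse strategies are hard to find. The intermediate problem is the following.

A *marginal system* consists of disjoint finite *blocks* $X_1,\dots,X_N$, a finite set $Y$, and *links* $(j,j',\alpha,\alpha')$ with $j\ne j'$, $\alpha:X_j\to Y$ and $\alpha':X_{j'}\to Y$.

- An *assignment* chooses $a_j\in X_j$ for every $j$, with $\alpha(a_j)=\alpha'(a_{j'})$ on every link.
- An *$(m,\rho)$-fractional assignment* chooses a distribution $\nu_j$ on at most $m$ points of each $X_j$, with $\mathrm{TV}(\alpha_*\nu_j,\alpha'_*\nu_{j'})\le\rho$ on every link. Here $\alpha_*\nu$ is the image of $\nu$ under $\alpha$.

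**Proposition 5** (Hardness of sparse fractional assignments). *Fix integers $k\ge2$ and $L\ge1$, and let $\rho=1/(4k^2)$. There are a constant $N=N(k,L)$ and a randomized algorithm that maps a $q$-vertex graph $G$ to a marginal system in time $O_{k,L}(q^{O(L)})$. The system has $N$ blocks of size at most $q^{L+3}$, at most $2N$ links, and $|Y|=q^{L+2}$. Moreover:*

1. *If $G$ has a $k$-clique, the system has an assignment.*
2. *Otherwise, with probability $1-o(1)$ as $q\to\infty$, it has no $(q^L,\rho)$-fractional assignment.*

The proof is in Appendix B.1. Since $N$ is constant, the reduction loses only a constant factor in the sample bound. Since the allowed support is almost as large as a block, the reduction needs few leader actions, which is what gives a separation for tabular games.

In the hard game, the leader's actions are the elements of the blocks. The follower has *audit* actions that enforce the links. He also has *trap* actions, each attached to a random set $T$ of leader actions of density about $1/m$. A trap costs the leader $x(T)$ and costs the follower about $\varepsilon\,x(T)$.

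For the uniform distribution on an assignment, $x(T)$ is either zero or at least $1/N$. Each trap is then either harmless or clearly suboptimal for the follower. For a diffuse strategy, most traps have $x(T)\approx1/m$, so they hurt the leader while costing the follower only about $\varepsilon/m$. We raise the follower's reward for one unknown trap by slightly more than this cost. Detecting the change takes about $dm^2/\varepsilon^2$ samples, so a learner with fewer samples cannot safely output a diffuse strategy.

## 5 Conclusion

For mixed commitments with linear rewards and large action spaces, requiring polynomial time raises the sample complexity from $\tilde O(d/\varepsilon^2)$ to $d/\varepsilon^4$ up to a logarithmic factor, under Assumption A. This obstacle is separate from the information-theoretic gap of [2], since it appears in games where that gap is zero. For tabular games we prove a polynomial separation but do not determine the rate. With large action spaces it lies between $B/\varepsilon^4$ and $\tilde O(AB/\varepsilon^4)$, and closing this range is open.

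## A Proofs for Section 3

### A.1 Estimation and two observations

Restrict to the span of the features, so that $d\le AB$. One can compute in polynomial time a distribution $\pi$ on $O(d\log\log(d+2))$ action pairs such that $f(a,b)^\top(\mathbb E_\pi ff^\top)^{-1}f(a,b)\le2d$ for all $(a,b)$ [13, Theorem 4.4; 16].

Query each pair $\lceil n_0\pi(a,b)\rceil$ times and compute the least-squares estimates $\hat\theta_i$. Each error $f(a,b)^\top(\hat\theta_i-\theta_i)$ is sub-Gaussian with variance proxy at most $2d/n_0$. By a union bound, $n_0=O(d\log(AB/\delta)/\eta^2)$ gives (2) with probability $1-\delta$. This bound absorbs the rounding, and clipping the estimates to $[0,1]$ preserves (2).

From now on assume (2). Both algorithms have $\eta\le\varepsilon/4$. The first observation is immediate:

$$
b\in\mathsf{BR}_0(x)\quad\Longrightarrow\quad\hat D_c(x,b)\le2\eta\ \text{ for every }c. \tag{4}
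$$

For the second, fix any $x^\star\in\Delta_{\mathcal A}$. Let $c^\star$ maximize $\hat\mu_2(x^\star,\cdot)$, so that $\hat D_{c^\star}(x^\star,\cdot)\ge0$, and put

$$
v^\star=\min\{\hat\mu_1(x^\star,b):\hat D_{c^\star}(x^\star,b)<\varepsilon/2\}\in[0,1].
$$

Every $b$ in this minimum is truly suboptimal by at most $\varepsilon/2+2\eta\le\varepsilon$. Hence

$$
v^\star\ge\phi_\varepsilon(x^\star)-\eta. \tag{5}
$$

### A.2 Proof of Theorem 1

**Some program has value at least $v^\star$.** We claim that some $F\in\mathcal F$ satisfies

$$
\hat\mu_1(x^\star,b)<v^\star\quad(b\in F),\qquad \hat\mu_1(x^\star,b)\ge v^\star-2/\tau\quad(b\notin F).
$$

For $\tau=1$, the empty set works. Otherwise let $\tilde x$ average $\lceil\tau^2\log(2B)\rceil$ independent draws from $x^\star$. By Hoeffding's inequality and a union bound, with positive probability $|\hat\mu_1(\tilde x,b)-\hat\mu_1(x^\star,b)|\le1/\tau$ for all $b$. For such an $\tilde x$, the set $F=\{b:\hat\mu_1(\tilde x,b)<v^\star-1/\tau\}$ works.

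By the definition of $v^\star$, each $b\in F$ has $\hat D_{c^\star}(x^\star,b)\ge\varepsilon/2$. In particular $c^\star\notin F$. Each $b\notin F$ has either $\hat\mu_1(x^\star,b)\ge v^\star$ or $\lambda\hat D_{c^\star}(x^\star,b)\ge\lambda\varepsilon/2=2/\tau$. Thus $(x^\star,v^\star)$ is feasible for the program indexed by $(F,c^\star)$.

**The output is successful.** Let $(\hat x,\hat v)$ solve the selected program, indexed by $(F,c)$, and let $b\in\mathsf{BR}_0(\hat x)$. Since $2\eta<\varepsilon/2$, (4) gives $b\notin F$. By (2), (4) and (5),

$$
\mu_1(\hat x,b)\ge\hat v-2\lambda\eta-\eta\ge\phi_\varepsilon(x^\star)-2\lambda\eta-2\eta\ge\phi_\varepsilon(x^\star)-\varepsilon,
$$

because $2\lambda\eta=4\varepsilon/5$ and $2\eta\le\varepsilon/5$. As $x^\star$ was arbitrary, (1) holds.

The algorithm solves at most $B|\mathcal F|$ linear programs. For $\tau>1$ we have $|\mathcal F|\le(B+1)A^{\lceil\tau^2\log(2B)\rceil}$, which gives the running time. ∎

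### A.3 Proof of Theorem 2

**Some pair survives.** Take $c=c^\star$, and let $v$ be $v^\star$ rounded down to a multiple of $\varepsilon/2$. Initially $x^\star\in P$. If $b$ is removed while $x^\star\in P$, then $\hat D_{c^\star}(x^\star,b)<\varepsilon/2$, so $\hat\mu_1(x^\star,b)\ge v^\star\ge v$. Hence $x^\star$ never leaves $P$, and the selected pair has $v\ge v^\star-\varepsilon/2$.

**The output exists.** Consider the selected pair. For each $b\in F$ there is $x_b\in P$ with $\hat D_c(x_b,b)\ge\varepsilon/2$. All the functions $\hat D_c(\cdot,b)$ are nonnegative on $P$. Averaging the points $x_b$ therefore shows that any $m_0$ or fewer of the convex sets

$$
\{x\in P:\hat D_c(x,b)\ge\varepsilon/(2m_0)\},\qquad b\in F,
$$

have a common point. If $|F|\le m_0$, we are done. Otherwise $m_0=A$, and Helly's theorem in dimension $A-1$ gives a point common to all the sets. The whole algorithm solves $O(B^3/\varepsilon)$ linear programs.

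**The output is successful.** Let $b\in\mathsf{BR}_0(\hat x)$. Since $2\eta<\varepsilon/(2m_0)$, (4) gives $b\notin F$, and so $\hat\mu_1(\hat x,b)\ge v$. By (2) and (5),

$$
\mu_1(\hat x,b)\ge\phi_\varepsilon(x^\star)-\varepsilon/2-2\eta\ge\phi_\varepsilon(x^\star)-\varepsilon.
$$

As $x^\star$ was arbitrary, (1) holds. ∎

## B Proofs for Section 4

Throughout this appendix, $k$ and $L$ are fixed and $q\to\infty$. All estimates are uniform over graphs with $q$ vertices.

### B.1 Proof of Proposition 5

**Hash functions.** Let $G=(V,E)$ be a simple graph. Put $Z=[q^{L+1}]$, $Y=Z\times V$ and $J=(L+3)/\rho$. Draw independent uniformly random functions $h_1,\dots,h_J:Y\to Z$. We claim that, with probability $1-o(1)$,

$$
\frac1J\sum_{s=1}^J|h_s(W)|\ge(1-\rho)|W|\qquad\text{for all }W\subseteq Y\text{ with }|W|\le q^L. \tag{6}
$$

Fix $W$ of size $r\le q^L$, and reveal the $Jr$ values $h_s(y)$, $y\in W$, one at a time. Each repeats an earlier value of the same function with conditional probability at most $r/|Z|\le1/q$. Failure of (6) requires more than $\rho Jr=(L+3)r$ repeats, which has probability at most $2^{Jr}q^{-(L+3)r}$. There are at most $q^{(L+2)r}$ sets of size $r$. So (6) fails with probability at most $\sum_{r\ge1}(2^J/q)^r=o(1)$.

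Under (6), for every distribution $\nu$ on at most $q^L$ points of $Y$, there are $s\in[J]$ and $\mathrm{dec}:Z\to Y$ with

$$
\nu\{y:\mathrm{dec}(h_s(y))\ne y\}\le\rho. \tag{7}
$$

To see this, for each $s$ let the decoder return a preimage of largest $\nu$-mass, or an arbitrary point if there is no preimage. Its success probability is

$$
\sum_{z\in h_s(Y)}\ \max_{y:h_s(y)=z}\nu(y)=\int_0^1\big|h_s(\{y:\nu(y)>\beta\})\big|\,d\beta.
$$

By (6), the average of this over $s$ is at least $(1-\rho)\int_0^1|\{\nu>\beta\}|\,d\beta=1-\rho$.

**The system.** For each level $\ell\in[k]$, word $\sigma\in[J]^{\ell-1}$ and index $i\in[k]$, create a block $X_{\sigma,i}$. It is a separate copy of the set of triples $(z,u,w)\in Z\times V\times V$ such that

$$
u=w\ \text{ if }\ell=i,\qquad \{u,w\}\in E\ \text{ if }\ell\ne i.
$$

In the intended assignment, $u$ is the $\ell$-th vertex of a clique, $w$ is its $i$-th vertex, and $z$ is a hash of its first $\ell-1$ vertices. There are two types of links.

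- **Type I.** For $i\ge2$, link $X_{\sigma,1}$ and $X_{\sigma,i}$ by the map $(z,u,w)\mapsto(z,u)$ on both sides.
- **Type II.** For $\ell<k$ and $s\in[J]$, link $X_{\sigma,i}$ and $X_{\sigma s,i}$ by the maps $(z,u,w)\mapsto(h_s(z,u),w)$ and $(z,u,w)\mapsto(z,w)$, respectively.

There are $N=k(1+J+\dots+J^{k-1})$ blocks and at most $N$ links of each type. The size and time bounds follow.

**Part 1.** Let $u_1,\dots,u_k$ be a clique. Put $z_\emptyset=1$, and put $z_{\sigma s}=h_s(z_\sigma,u_\ell)$ for $\sigma$ of length $\ell-1$. Choosing $(z_\sigma,u_\ell,u_i)\in X_{\sigma,i}$ satisfies every link.

**Part 2.** Assume (6), and let $(\nu_{\sigma,i})$ be a $(q^L,\rho)$-fractional assignment. We show that $G$ has a $k$-clique.

Let $\bar\nu_\sigma$ be the law of $(z,u)$ under $\nu_{\sigma,1}$. Start from the empty word $\sigma_1$. For $\ell=1,\dots,k-1$, apply (7) to $\bar\nu_{\sigma_\ell}$ to obtain $s_\ell$ and $\mathrm{dec}_\ell$, and set $\sigma_{\ell+1}=\sigma_\ell s_\ell$. Define $\mathrm{Dec}:Y\to V^k$ as follows. Given $(z_k,u_k)$, set $(z_\ell,u_\ell)=\mathrm{dec}_\ell(z_{\ell+1})$ for $\ell=k-1,\dots,1$, and return $(u_1,\dots,u_k)$.

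Fix $i\in[k]$. Join maximal couplings for consecutive Type II links into a Markov chain. This gives random triples $(z_\ell,u_\ell,w_\ell)\sim\nu_{\sigma_\ell,i}$ such that, for each $\ell<k$,

$$
\Pr\big[(z_{\ell+1},w_{\ell+1})\ne(h_{s_\ell}(z_\ell,u_\ell),w_\ell)\big]\le\rho.
$$

By the Type I links, the law of $(z_\ell,u_\ell)$ is within $\rho$ of $\bar\nu_{\sigma_\ell}$ in total variation. So (7) gives, for $\ell<k$,

$$
\Pr\big[\mathrm{dec}_\ell(h_{s_\ell}(z_\ell,u_\ell))\ne(z_\ell,u_\ell)\big]\le2\rho.
$$

With probability at least $1-3(k-1)\rho$, none of these bad events occurs. In that case $\mathrm{Dec}(z_k,u_k)=(u_1,\dots,u_k)$, and every $w_\ell$ equals $w_i=u_i$. By the definition of the blocks, $u_i$ is then adjacent to $u_\ell$ for all $\ell\ne i$.

Now draw $y\sim\bar\nu_{\sigma_k}$. Using the Type I link at level $k$, the $i$-th entry of $\mathrm{Dec}(y)$ is adjacent to all its other entries with probability at least $1-3k\rho$. Neither $\mathrm{Dec}$ nor $\bar\nu_{\sigma_k}$ depends on $i$. Since $3k^2\rho<1$, some $y$ has this property for every $i$, and $\mathrm{Dec}(y)$ is a $k$-clique. ∎

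### B.2 Proof of Theorem 3

Suppose an efficient learner has $n=o(dm^2/\varepsilon^2)$. Fix an integer $L>3/\gamma$. For each fixed $k\ge2$ we will decide $k$-Clique in time $O(q^C)$, with $C$ independent of $k$.

Given a graph on $q$ vertices, set $m=q^L$ and take the corresponding $A,B,d,\varepsilon$. Build the system of Proposition 5, and let $X$ be the union of its blocks. Then $|X|=O(q^{L+3})=o(m^{1+\gamma})$. Define

$$
\zeta=\frac{\rho}{66N},\qquad p=\frac{200}{\zeta^2m},\qquad \eta=400Np\,\varepsilon,\qquad d'=d-2.
$$

Since $N$ and $\zeta$ are constants, $\eta=O(\varepsilon/m)$. We take $q$ large throughout, so that $p\le1$ and $\eta\le\varepsilon$.

**Construction of the games.** The leader's action set is $X$, padded with dummy actions to size $A$. Let $\mathcal G$ consist of the following functions $\mathcal A\to[-1,1]$ and their negatives:

- $\mathbf 1\{a\in X_j\}-1/N$, for each block $j$;
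- $\mathbf 1\{a\in X_j,\ \alpha(a)=y\}-\mathbf 1\{a\in X_{j'},\ \alpha'(a)=y\}$, for each link $(j,j',\alpha,\alpha')$ and each $y\in Y$.

The follower has one *safe* action, one *audit* for each $g\in\mathcal G$, and $K=B-1-|\mathcal G|$ *traps*. Since $|\mathcal G|=O(q^{L+2})$, we have $K\ge B/2\ge d'/2$.

For each trap $t\in[K]$, draw a set $T_t\subseteq X$ that contains each element independently with probability $p$. Also draw a uniform vector $\xi_t\in\{\pm1\}^{d'}$, and put $\kappa_{tt'}=\xi_t^\top\xi_{t'}/d'$. All draws are independent. The base game $M_0$ has the following mean rewards.

| Follower action $b$ | $\mu_1(a,b)$ | $\mu_2^0(a,b)$ |
|---|---|---|
| safe | $1$ | $\frac12$ |
| audit $g$ | $0$ | $\frac12-3\varepsilon+\frac18g(a)$ |
| trap $t$ | $1-\mathbf 1\{a\in T_t\}$ | $\frac12-3N\varepsilon\,\mathbf 1\{a\in T_t\}$ |

For $t\in[K]$, the game $M_t$ is obtained by adding $\eta\kappa_{tt'}$ to the follower's mean reward for each trap $t'$. The leader's rewards are deterministic. The follower's rewards are Bernoulli, with means in $[1/4,3/4]$ for large $q$.

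All these games share the $d$-dimensional features

$$
f(a,b)=\big(\mu_1(a,b),\ \mu_2^0(a,b),\ \xi_b\big),
$$

where $\xi_b=0$ if $b$ is not a trap. Indeed, $\theta_1=(1,0,0)$ in every game, while $\theta_2=(0,1,0)$ in $M_0$ and $\theta_2=(0,1,\eta\xi_t/d')$ in $M_t$. So the learner's input, including $\mu_1$, is the same in all of them.

**The decision procedure.** Given a strategy $x$, call $a\in X$ *heavy* if $x(a)\ge1/(\zeta m)$, and *light* otherwise. Call $x$ *diffuse* if its light actions have total mass greater than $\zeta$. Call $x$ *acceptable* if it is not diffuse and $g(x)\le32\varepsilon$ for all $g\in\mathcal G$.

The procedure runs the learner on simulated samples from $M_0$. It reports a clique exactly when the output is acceptable.

**Step 1: An acceptable strategy gives a fractional assignment.** Let $x$ be acceptable, and let $x_j$ be its restriction to the heavy actions of $X_j$. There are at most $\zeta m$ heavy actions in total. The block audits give

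$$
\|x_j\|_1\ge1/N-32\varepsilon-\zeta\ge1/(2N).
$$

Fix a link. The vector $\alpha_*x_j-\alpha'_*x_{j'}$ has at most $\zeta m$ nonzero coordinates. By the link audits, its coordinate $y$ has absolute value at most $32\varepsilon$ plus the light mass in $\alpha^{-1}(y)\cup\alpha'^{-1}(y)$. Since $\varepsilon m\le1$,

$$
\|\alpha_*x_j-\alpha'_*x_{j'}\|_1\le32\varepsilon\zeta m+\zeta\le33\zeta.
$$

Any nonzero vectors $u,u'$ satisfy $\big\|\frac{u}{\|u\|_1}-\frac{u'}{\|u'\|_1}\big\|_1\le\frac{2\|u-u'\|_1}{\|u\|_1}$. So the distributions $\nu_j=x_j/\|x_j\|_1$ have total variation error at most $66N\zeta=\rho$ on every link. They form an $(m,\rho)$-fractional assignment.

By Proposition 5, if $G$ has no $k$-clique, the procedure reports one with probability $o(1)$. **From now on, suppose that $G$ has a $k$-clique.**

**Step 2: Each $M_t$ has value one and gap zero.** Let $x^\star$ be uniform on the $N$ elements of an assignment. The safe action pays the follower $1/2$. Every $g\in\mathcal G$ has $g(x^\star)=0$, so every audit pays him $1/2-3\varepsilon$. A trap $t'$ with $x^\star(T_{t'})>0$ has $x^\star(T_{t'})\ge1/N$, so it pays him at most $1/2-3\varepsilon+\eta\le1/2-2\varepsilon$.

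Therefore every action in $\mathsf{BR}_\varepsilon(x^\star)$ pays the leader $1$. Hence $\phi_\varepsilon(x^\star)=1$ and $\mathsf{gap}_\varepsilon=0$ in each $M_t$, and success in $M_t$ means $\phi_0(\hat x)\ge1-\varepsilon$.

**Step 3: Properties of the random traps.** We claim that the following all hold with probability $1-o(1)$:

- (a) $\kappa_{tt'}\le1/2$ for all $t\ne t'$.
- (b) $\frac1K\sum_t\kappa_{tt'}^2\le6/d'$ for all $t'$.
- (c) For every diffuse $x$, at least $0.9K$ traps satisfy $\varepsilon<x(T_t)\le50p$.

By Hoeffding's inequality, (a) fails with probability at most $B^2e^{-d'/8}$. This is $o(1)$ because $d\ge20\log B$.

For (b), condition on $\xi_{t'}$. The variables $\sqrt{d'}\kappa_{tt'}$, $t\ne t'$, are independent and $1$-sub-Gaussian, so $\mathbb E\exp(d'\kappa_{tt'}^2/4)\le\sqrt2$. By Markov's inequality, $\sum_{t\ne t'}d'\kappa_{tt'}^2\le4K$ except with probability $(\sqrt2/e)^K$. A union bound over $t'$ gives (b), since the diagonal term contributes $1/K\le2/d'$.

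For (c), fix a diffuse $x$ with light mass $\omega>\zeta$, and let $T$ be distributed as the sets $T_t$. The light mass inside $T$ has mean $p\omega$ and variance at most $p\omega/(\zeta m)$. Also $p\omega/2>100/(\zeta m)>\varepsilon$. The inequalities of Chebyshev and Markov give, respectively,

$$
\Pr[x(T)\le\varepsilon]\le\frac4{\zeta^2mp}=0.02,\qquad \Pr[x(T)>50p]\le0.02.
$$

Both events are halfspaces in the indicator vector of $T$. Halfspaces in $\mathbb R^X$ have VC dimension $|X|+1=o(K)$. By the Vapnik–Chervonenkis theorem [17], with probability $1-o(1)$, the frequency of every halfspace among $T_1,\dots,T_K$ is within $0.01$ of its probability. This proves (c) for all $x$ simultaneously.

Fix traps satisfying (a)–(c).

**Step 4: An unacceptable strategy fails in at least $0.9K$ of the games $M_t$.** Suppose first that $g(x)>32\varepsilon$ for some $g\in\mathcal G$. That audit pays the follower more than $1/2+\varepsilon$, whereas the safe action and the traps pay at most $1/2+\eta\le1/2+\varepsilon$. So $\phi_0(x)=0$ in every $M_t$.

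Otherwise $x$ is diffuse. Let $t$ be one of the traps given by (c). In $M_t$, trap $t$ pays the follower at least

$$
\tfrac12+\eta-150Np\varepsilon>\tfrac12+\tfrac\eta2.
$$

By (a), the safe action and the other traps pay at most $1/2+\eta/2$. Every best response is therefore either trap $t$ or an audit. Hence $\phi_0(x)\le1-x(T_t)<1-\varepsilon$ in $M_t$.

**Step 5: The learner cannot distinguish $M_0$ from a typical $M_t$.** Let $\mathbb P_t$ be the law of the learner's transcript and output in $M_t$, and let $n_{t'}$ count its queries to trap $t'$. Bernoulli distributions with means $\beta,\beta'\in[1/4,3/4]$ have KL divergence at most $\frac{16}3(\beta-\beta')^2$. The divergence decomposition [12, Lemma 15.1] and (b) give

$$
\frac1K\sum_{t=1}^K\mathrm{KL}(\mathbb P_0\|\mathbb P_t)\le\frac{16\eta^2}3\sum_{t'}\mathbb E_0[n_{t'}]\cdot\frac1K\sum_t\kappa_{tt'}^2\le\frac{32\eta^2n}{d'}=o(1).
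$$

The last step uses $\eta=O(\varepsilon/m)$ and $n=o(dm^2/\varepsilon^2)$. By the inequalities of Pinsker and Jensen, $\frac1K\sum_t\mathrm{TV}(\mathbb P_0,\mathbb P_t)=o(1)$.

Let $E_t$ be the event that the output is unsuccessful in $M_t$. By Step 2 the learner's guarantee applies to $M_t$, so $\mathbb P_t(E_t)\le1/3$. Step 4 now gives

$$
0.9\,\mathbb P_0(\hat x\text{ is unacceptable})\le\frac1K\sum_t\mathbb P_0(E_t)\le\frac13+o(1).
$$

So for large $q$, the procedure reports a clique with probability at least $0.6$.

**Running time.** A constant number of repetitions gives a bounded-error algorithm, and small $q$ can be handled by brute force. All probabilities used are rational, and can be simulated with fair coins up to total error $o(1)$.

Constructing the game, running the learner and testing acceptability take time polynomial in $m=q^L$. The exponent depends on the learner, on $\gamma$ and on the functions $A,B,d,\varepsilon$. It does not depend on $k$, which enters only through the constants $N,J,\rho,\zeta$. This contradicts Assumption A. ∎

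### B.3 Proof of Corollary 4

A tabular learner can be run on any linear game by ignoring the features. Theorem 3 with $d=B$ therefore gives the first claim.

For the second, we may assume that $\gamma$ is rational. Take $1/\varepsilon=m$ and $A=B=\lceil m^{1+\gamma/2}\rceil$. Then

$$
\tilde O(AB/\varepsilon^{3-\gamma})=\tilde O(Bm^{4-\gamma/2})=o(Bm^2/\varepsilon^2),
$$

which the first claim rules out. ∎
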